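# Steady Level Set Tracking by Smooth Controllers Takes Exactly ⌊n/2⌋+1 Agents in n ≥ 3 Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determining the gradient of a scalar field in $\mathbb R^n$ from simultaneous readings takes $n+1$ agents. We show that moving steadily along a level set takes half as many, rounded up. We consider continuously differentiable, time-invariant controllers with any finite number of internal states. In every affine field whose gradient norm lies in a given interval, the formation must settle into a translation along the level set, locally and at a uniform exponential rate. For $n\ge3$, such a controller exists if and only if there are at least $\lfloor n/2\rfloor+1$ agents. We give an explicit control law with this many agents, which share a moving frame. In affine fields it converges from almost every initial state. In curved fields with small bounded noise, a small formation of size $d$, started near a regular level set and not aimed along the gradient, has an ultimate error of order $d^2$ plus the noise level.

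## I. Introduction

Teams of mobile sensors are used to follow the boundaries of spills, blooms and temperature fronts. Such a boundary is a level set of a field that can be sampled only where the sensors are. Every additional sensor adds cost, so a basic design question is how many the task requires.

One established approach estimates the gradient from the readings of a formation. Zhang and Leonard [2] developed it in the plane, and Wu and Zhang [3] extended it to level surfaces and their lines of curvature. In $\mathbb R^n$, an instantaneous gradient estimate takes $n+1$ readings. Finite differences between parallel units are used in the same way in real-time optimization [4].

A single sensor can suffice if the controller switches or keeps oscillating. Examples include sliding mode tracking of level curves [5], dither-based extremum seeking and output tracking [6], [7], and cyclic search [8]. In the plane, Dong and You [9] use the time derivative of a single reading, and Al-Abri and Zhang [10] give a distributed law for swarms.

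Chatterjee and Wu [1] sought a middle course: as few agents as possible, with fast convergence and no gradient estimate. They proposed a planar law for two agents, one fewer than gradient estimation requires. Their work raises the question of how many agents can be saved in general.

In this paper, we answer this question for smooth controllers that settle. We say that a controller *tracks steadily* if, in affine fields, it has a compact and locally exponentially stable family of pure translations along the level set (Definition 2.2). We prove two results.

1. For every $n\ge2$, an explicit smooth law tracks steadily with $\lfloor n/2\rfloor+1$ agents. Its only states are the position, orientation and size of the formation. A small formation using it also tracks curved, noisy fields for all time, under the conditions of Theorem 4.3.
2. For every $n\ge3$, no $C^1$, time-invariant, finite-dimensional controller tracks steadily with fewer agents (Theorem 4.8). This holds even with a common compass, a deformable formation and arbitrary smooth filters.

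In particular, two agents are necessary and sufficient for a level surface in space. To our knowledge, neither bound was previously known for general $n$. The lower bound does not cover controllers that are discontinuous, depend on time, or oscillate forever. For $n\ge3$ we do not prescribe which curve on the level set is followed.

The saving comes from using each baseline of the formation twice. Its reading gives one directional derivative. When a tracking error turns the baseline, the change in that reading is proportional to a second directional derivative, and the feedback exploits this without computing it.

Using the error itself as a probe goes back to Steffensen's root-finding method [11]. Our lower bound is in the tradition of impossibility results for unknown control directions [12]. Its dimension count is related in spirit to lower bounds for determinantal representations [13]. The stability analysis uses standard Lyapunov tools [14].

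Section II formulates the problem, and Section III presents the control law. Section IV proves convergence and the lower bound. Section V gives low-dimensional examples, and Section VI concludes.

## II. Problem Formulation

Let $z:\mathbb R^n\to\mathbb R$ be an unknown field and $z_d$ the desired level value.

**Assumption 2.1.** The field is $C^2$. On a band $\{|z-z_d|\le\Delta\}$ it satisfies $\varrho_1\le\|\nabla z\|\le\varrho_2$ and $\|\nabla^2z\|\le\kappa$, where $0<\varrho_1<\varrho_2$.

There are $N$ agents with dynamics $\dot{\mathbf r}_i=\mathbf v_i$ and readings $y_i=z(\mathbf r_i)+w_i(t)$. The noise is measurable, with $|w_i|\le\bar w$. We write $\mathbf r_c$, $\mathbf v_c$ and $y_c$ for the mean position, velocity and reading.

A *controller* has a state $\xi$ in a finite-dimensional manifold $\Xi$ and takes the form

$$\mathbf r_i=\mathbf r_c+\mathbf p_i(\xi),\qquad \dot{\mathbf r}_c=\mathbf v(\xi,y),\qquad \dot\xi=f(\xi,y). \tag{1}$$

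Here $y=(y_1,\dots,y_N)$, $\sum_i\mathbf p_i=0$, and $\mathbf p_i,\mathbf v,f$ are $C^1$. Every $C^1$ velocity law based on relative positions and readings has this form. The state may also contain integrators, observers and adaptive gains.

Consider a noise-free affine field with gradient $\mathbf g$. Put $e=z(\mathbf r_c)-z_d$ and $u=(e,\xi)$. Since $y_i=z_d+e+\mathbf g\cdot\mathbf p_i$, the closed loop is an autonomous system

$$\dot u=F(\mathbf g,u):=(\mathbf g\cdot\mathbf v,\ f). \tag{2}$$

We call $(\mathbf g,u)$ a *steady motion* if $F(\mathbf g,u)=0$ and $\mathbf v\ne0$. All agents then move along level sets with the same constant, nonzero velocity.

Let $\mathcal G=\{\mathbf g:\varrho_1\le\|\mathbf g\|\le\varrho_2\}$, and fix any Riemannian metric on $\Xi$.

**Definition 2.2.** A controller *tracks steadily* if there is a nonempty compact set $\mathcal L\subset\mathcal G\times\mathbb R\times\Xi$ of steady motions with $e=0$, and there are constants $C,\lambda>0$, such that

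$$\operatorname{dist}\big((\mathbf g,u(t)),\mathcal L\big)\le C\exp(-\lambda t)\operatorname{dist}\big((\mathbf g,u(0)),\mathcal L\big),\qquad t\ge0, \tag{3}$$

for every solution of (2) with $\mathbf g\in\mathcal G$ that starts sufficiently close to $\mathcal L$.

The distance includes $\mathbf g$. Thus a steadily moving formation must recover from a small change in its own state or in the gradient.

**Problem 1.** Find the least $N$ for which steady tracking is possible. With this many agents, design a law that also keeps $z(\mathbf r_c)$ close to $z_d$ under Assumption 2.1.

## III. Control Law Design

Let $m=\lfloor n/2\rfloor$, $m'=n-1-m$ and $N=m+1$. The formation carries an orthonormal frame

$$\mathbf q_1,\dots,\mathbf q_m,\quad \mathbf n_1,\dots,\mathbf n_{m'},\quad \boldsymbol\tau .$$

For odd $n$ we have $m'=m$. For even $n$ we have $m'=m-1$, and we set $\mathbf n_m=0$. The frame may be the attitude of a common carrier, or a variable that the agents share.

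Fix a nominal size $d>0$. With one further scalar state $\sigma$, the agents are placed so that

$$\mathbf r_j-\mathbf r_N=\ell\,\mathbf q_j\quad(1\le j\le m),\qquad \ell=d\left(1+\tfrac12\tanh\sigma\right).$$

From the readings we form

$$\hat e=\frac{y_c-z_d}{d},\qquad \hat a_j=\frac{y_j-y_N}{\ell},\qquad \omega=2\hat e-\sigma .$$

The center moves at unit speed with velocity

$$\mathbf v_c=\frac{\boldsymbol\tau-\sum_j\hat a_j\mathbf n_j}{\big\|\boldsymbol\tau-\sum_j\hat a_j\mathbf n_j\big\|}. \tag{4}$$

The orientation and size evolve according to

$$
\begin{aligned}
\dot{\mathbf q}_j&=\frac{\omega}{d}\,(\mathbf n_j+2\hat a_j\boldsymbol\tau)\quad(j\le m), &\qquad \dot{\mathbf n}_j&=-\frac{\omega}{d}\,\mathbf q_j\quad(j\le m'),\\
\dot{\boldsymbol\tau}&=-\frac{2\omega}{d}\sum_j\hat a_j\mathbf q_j, & \dot\sigma&=\frac{\hat e-\sigma}{d}.
\end{aligned} \tag{5}
$$

The frame equations are skew-symmetric, so the frame stays orthonormal. The denominator in (4) is at least one. Hence (4)–(5) is a smooth controller of the form (1).

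To see the idea behind the design, let $b_j=\mathbf g\cdot\mathbf n_j$, a component that no baseline measures. Turning $\mathbf q_j$ toward $\mathbf n_j$ by a small angle $\theta$ changes $\hat a_j$ by $b_j\theta$. Through (4), this adds a velocity proportional to $-b_j\theta\,\mathbf n_j$, whose effect on $\dot e$ is proportional to $-b_j^2\theta$. The sign of that effect is known even though the sign of $b_j$ is not. The rotation of $\boldsymbol\tau$ handles the measured components, and $\sigma$ supplies damping.

## IV. Stability and Convergence Analysis

Throughout, $C$ and $\lambda$ denote positive constants that may change from line to line.

### A. Convergence of the Control Law

Dividing lengths, time and $z-z_d$ by $d$ leaves gradients and velocities unchanged. It replaces $\kappa,\bar w,\Delta$ by $\kappa d,\bar w/d,\Delta/d$. We work in these units, in which the nominal size is one, and put

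$$\eta=\kappa d+\bar w/d .$$

Let $\gamma=(a,b,c)$ be the components of $\nabla z(\mathbf r_c)$ along the $\mathbf q_j$, the $\mathbf n_j$ and $\boldsymbol\tau$. For odd $n$, let $\bar a=a$. For even $n$, let $b_m=0$ and $\bar a=(a_1,\dots,a_{m-1},0)$. Define

$$\varphi(\gamma)=\frac{c-a\cdot b}{\sqrt{1+\|\bar a\|^2}},\qquad \mathcal X(\gamma)=\big(b+2ca,\ -\bar a,\ -2\|a\|^2\big),\qquad \chi=e-\sigma .$$

While the convex hull of the formation lies in the band, Taylor's theorem gives $\hat e=e+O(\eta)$ and $\hat a=a+O(\eta)$. For bounded $(e,\sigma)$, equations (4)–(5) then yield

$$\dot e=\varphi+O(\eta),\qquad \dot\chi=\varphi-\chi+O(\eta),\qquad \dot\gamma=(e+\chi)\,\mathcal X(\gamma)+O(\eta). \tag{6}$$

The $O(\eta)$ terms vanish in a noise-free affine field.

Let $\Gamma=-\mathcal X\cdot\nabla\varphi$. The derivative of $c-a\cdot b$ along $\mathcal X$ is

$$-2\|a\|^2-\|b\|^2-2c\,(a\cdot b)+\|\bar a\|^2 .$$

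Where $\varphi=0$ we have $a\cdot b=c$, and therefore

$$\Gamma=\frac{2\|a\|^2-\|\bar a\|^2+\|b\|^2+2c^2}{\sqrt{1+\|\bar a\|^2}}\ \ge\ \frac{\|\gamma\|^2}{\sqrt{1+\|\gamma\|^2}}. \tag{7}$$

Thus the whole gradient enters the loop gain, although only $a$ is measured. We use $Z=(e,\chi,\varphi)$ as the error vector.

**Lemma 4.1.** *If $\eta=0$ and $(a,b)\ne0$ at $t=0$, then $Z(t)\to0$.*

*Proof.* Since $\gamma\cdot\mathcal X=0$, the flow $\Phi_\theta$ of $\mathcal X$ preserves the sphere of radius $\rho=\|\gamma(0)\|$. Along this flow $c$ is nonincreasing, with derivative $-2\|a\|^2$. Its forward and backward limit sets are therefore invariant subsets of $\{a=0\}$. On such a set $b=0$ as well, so the only possible limit points are the poles $c=\pm\rho$. Since $|c(0)|<\rho$, the orbit of $\gamma(0)$ runs from the pole $c=\rho$ to the pole $c=-\rho$.

Hence $\psi(\theta)=\varphi(\Phi_\theta\gamma(0))$ tends to $\mp\rho$ as $\theta\to\pm\infty$. By (7), $\psi'<0$ at every zero of $\psi$. So $\psi$ has exactly one zero $\theta_*$, and $(\theta-\theta_*)\psi(\theta)<0$ elsewhere.

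The solution of (6) is $\gamma(t)=\Phi_{\theta(t)}\gamma(0)$, where $\theta(0)=0$ and

$$\dot\theta=e+\chi,\qquad \dot e=\psi(\theta),\qquad \dot\chi=\psi(\theta)-\chi .$$

Consider

$$V=\tfrac12e^2+\tfrac12\chi^2-\int_{\theta_*}^{\theta}\psi(\vartheta)\,d\vartheta .$$

This function is nonnegative and radially unbounded, and $\dot V=-\chi^2$. If $\chi\equiv0$ along a solution, then $\psi\equiv0$, so $\theta\equiv\theta_*$ and $e\equiv0$. LaSalle's invariance principle gives $(\theta,e,\chi)\to(\theta_*,0,0)$. ∎

**Lemma 4.2.** *There are $\delta,\eta_1,C,\lambda>0$, depending only on $n,\varrho_1,\varrho_2$, with the following property. If $\eta\le\eta_1$ and $\|Z(t_0)\|\le\delta$, then*

$$\|Z(t)\|\le C\exp(-\lambda(t-t_0))\,\|Z(t_0)\|+C\eta \tag{8}$$

*for $t\ge t_0$, as long as the convex hull of the formation stays in the band.*

*Proof.* By (6),

$$\dot Z=\Lambda(\Gamma)Z+O(\eta),\qquad \Lambda(\Gamma)=\begin{pmatrix}0&0&1\\0&-1&1\\-\Gamma&-\Gamma&0\end{pmatrix}.$$

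The characteristic polynomial of $\Lambda$ is $s^3+s^2+2\Gamma s+\Gamma$, which is Hurwitz for every $\Gamma>0$. By (7) and compactness, $\Gamma$ lies in a compact subinterval of $(0,\infty)$ whenever $\|Z\|$ is small.

Let $P(\Gamma)$ solve $\Lambda^TP+P\Lambda=-I$. It is smooth and uniformly positive definite on that interval. Since $|\dot\Gamma|\le C(\|Z\|+\eta)$, the function $W=Z^TP(\Gamma)Z$ satisfies

$$\dot W\le-\|Z\|^2+C(\|Z\|+\eta)\|Z\|^2+C\eta\|Z\|\le-\tfrac12\|Z\|^2+C\eta^2$$

for small $\|Z\|$ and $\eta$. A small sublevel set of $W$ is thus invariant when $\eta$ is small enough. The comparison principle gives (8). ∎

We state the convergence result in the original units.

**Theorem 4.3.** *Let $n\ge2$, and apply (4)–(5) to $N=\lfloor n/2\rfloor+1$ agents.*

*(a) The controller tracks steadily for every choice of $0<\varrho_1<\varrho_2$.*

*(b) In a noise-free affine field with gradient $\mathbf g\ne0$, the formation converges exponentially to a steady motion with $z(\mathbf r_c)=z_d$ whenever $\boldsymbol\tau(0)$ is not parallel to $\mathbf g$.*

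*(c) Let Assumption 2.1 hold, and let $R,\alpha>0$. There are $\eta_0,C,\lambda>0$, depending only on $n,\varrho_1,\varrho_2,R,\alpha$, with the following property. Suppose that*

- *$\kappa d+\bar w/d\le\eta_0$ and $d\le\eta_0\Delta$;*
- *initially $|z(\mathbf r_c)-z_d|\le Rd$ and $|\sigma|\le R$;*
- *initially $\boldsymbol\tau$ makes an angle of at least $\alpha$ with both $\pm\nabla z(\mathbf r_c)$.*

*Then, for all $t\ge0$,*

$$\frac{|z(\mathbf r_c)-z_d|}{d}+\max_i\|\mathbf v_i-\mathbf v_c\|\le C\left(\exp(-\lambda t/d)+\kappa d+\frac{\bar w}{d}\right).$$

*Proof.* (a) Let $\mathcal L$ consist of all states with $\mathbf g\in\mathcal G$ and $Z=0$. It is a nonempty compact set of steady motions. Near $\mathcal L$ we have $\|Z\|\le C\operatorname{dist}(\cdot,\mathcal L)$. Conversely, (7) shows that a rotation of the frame of size $O(|\varphi|)$ makes $\varphi$ vanish, so $\operatorname{dist}(\cdot,\mathcal L)\le C\|Z\|$. Now (8) with $\eta=0$ gives (3).

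(b) Lemmas 4.1 and 4.2 show that $Z$ decays exponentially. The frame turns at rate $O(\|Z\|)$, so it also converges exponentially.

(c) We return to the scaled units. The permitted initial values of $(\gamma,e,\sigma)$ form a compact set on which $(a,b)\ne0$. By Lemma 4.1, continuous dependence and compactness, there is a time $T$ such that every unperturbed solution from this set reaches $\{\|Z\|<\delta/2\}$ by time $T$. These solutions are uniformly bounded on $[0,T]$.

By Gronwall's inequality, the solution of (6) stays within $C\eta$ of the unperturbed one on $[0,T]$. For small $\eta$ it therefore reaches $\{\|Z\|\le\delta\}$, and Lemma 4.2 gives

$$\|Z(t)\|\le C(\exp(-\lambda t)+\eta)$$

until the convex hull of the formation first leaves the band.

Up to that time $|e|\le C$. The formation has diameter less than $3$, so the scaled field error is at most $C+3\varrho_2$ on its convex hull. The scaled band has half-width at least $1/\eta_0$, so for small $\eta_0$ no exit occurs. Finally, (5) gives $\|\mathbf v_i-\mathbf v_c\|\le C(\|Z\|+\eta)$. ∎

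### B. Fewer Agents Cannot Track Steadily

Suppose, for a contradiction, that some controller (1) tracks steadily with

$$n\ge3,\qquad 2N\le n. \tag{9}$$

We will move more and more of the gradient into directions that the formation does not sense, while keeping it in a steady motion. When nothing is left to sense, the formation cannot respond to a small tilt of the field.

**What the formation senses.** Define the $n\times N$ matrix $M$ and the vector $\zeta\in\mathbb R^N$ by

$$M=[\mathbf p_1,\dots,\mathbf p_{N-1},\mathbf v],\qquad \zeta=M^T\mathbf g .$$

The readings are determined by $e$ and $\zeta_1,\dots,\zeta_{N-1}$, and $\dot e=\zeta_N$. The closed loop can therefore be written as

$$\dot u=\mathsf f(u,\zeta),\qquad \zeta=\mathsf M(u,\zeta)^T\mathbf g, \tag{10}$$

where $\mathsf f$ and $\mathsf M$ are $C^1$ and do not involve $\mathbf g$.

The second equation is triangular. The first $N-1$ columns of $\mathsf M$ do not depend on $\zeta$, and the last does not depend on $\zeta_N$. So it has a unique $C^1$ solution $\zeta(\mathbf g,u)$ for every $\mathbf g\in\mathbb R^n$. We write $M(\mathbf g,u)$ for the resulting matrix. Solving the triangular system gives, uniformly on compact sets,

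$$\|\zeta(\mathbf g+\mathbf b,u)-\zeta(\mathbf g,u)\|\le C\,\|M(\mathbf g,u)^T\mathbf b\|. \tag{11}$$

In particular,

$$M(\mathbf g,u)^T\mathbf b=0\quad\Longrightarrow\quad \zeta,\ M,\ F\ \text{ agree at }(\mathbf g,u)\text{ and }(\mathbf g+\mathbf b,u). \tag{12}$$

We linearize (10) at a zero of $F$, in a coordinate chart. For a variation $x=(\delta u,\delta\zeta)$, put

$$Ux=\delta u,\qquad Kx=D\mathsf f\,x,\qquad E_{\mathbf g}x=\delta\zeta-(D\mathsf M\,x)^T\mathbf g .$$

By triangularity, $x\mapsto(Ux,E_{\mathbf g}x)$ is an isomorphism. Hence there are unique matrices $A_{\mathbf g},B_{\mathbf g}$ with $K=A_{\mathbf g}U+B_{\mathbf g}E_{\mathbf g}$. They satisfy

$$D_uF=A_{\mathbf g},\qquad D_{\mathbf g}F=B_{\mathbf g}M^T,\qquad \operatorname{im}K=\operatorname{im}A_{\mathbf g}+\operatorname{im}B_{\mathbf g}. \tag{13}$$

The next lemma collects the consequences of exponential stability.

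**Lemma 4.4.**

*(i) If $\mathbf g\in\mathcal G$ and $(\mathbf g,u)$ is close to $\mathcal L$, there is $u^*$ with $(\mathbf g,u^*)\in\mathcal L$ and $\|u-u^*\|\le C\|F(\mathbf g,u)\|$. In particular, every such zero of $F$ belongs to $\mathcal L$.*

*(ii) On $\mathcal L$, the matrix $A_{\mathbf g}$ has locally constant rank and no positive eigenvalue. For $r\in\operatorname{im}A_{\mathbf g}$ and $s>0$, the vector $(sI-A_{\mathbf g})^{-1}r$ has norm at most $C\|r\|$, and it converges as $s\downarrow0$. The constant is locally uniform on $\mathcal L$.*

*(iii) Let $(\mathbf g_j,u_j)\to(\mathbf g,u)\in\mathcal L$, where $\varrho_1<\|\mathbf g\|<\varrho_2$. If $F(\mathbf g_j,u_j)/\varepsilon_j\to r$ for some numbers $\varepsilon_j>0$, then $r\in\operatorname{im}A_{\mathbf g}$. In particular, $\operatorname{im}(B_{\mathbf g}M^T)\subset\operatorname{im}A_{\mathbf g}$.*

*Proof.* (i) Let $D$ be the distance from $(\mathbf g,u)$ to $\mathcal L$. By (3), the flow halves this distance in a fixed time. By Gronwall's inequality, it moves the state by at most $C\|F(\mathbf g,u)\|$ in that time. Thus $D\le D/2+C\|F(\mathbf g,u)\|$.

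Since $F$ is Lipschitz near $\mathcal L$ and vanishes on it, (3) also gives

$$\|\dot u(t)\|\le CD\exp(-\lambda t). \tag{14}$$

So $u(t)$ converges to a point $u^*$ with the stated properties.

(ii) Write $A=A_{\mathbf g}$. Apply (14) to the initial state $u+\varepsilon X$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\|A\exp(At)\|\le C\exp(-\lambda t)$. Hence $\exp(At)$ converges exponentially, and locally uniformly on $\mathcal L$, to the projection onto $\ker A$ along $\operatorname{im}A$.

This projection is continuous on $\mathcal L$, so its rank is locally constant. Boundedness of $\exp(At)$ excludes positive eigenvalues. For $r\in\operatorname{im}A$ we have $\|\exp(At)r\|\le C\exp(-\lambda t)\|r\|$, and taking Laplace transforms proves the remaining claims.

(iii) Take $u_j^*$ from (i). Then $\|u_j-u_j^*\|=O(\varepsilon_j)$ and

$$F(\mathbf g_j,u_j)=A_{\mathbf g}(u_j-u_j^*)+o(\|u_j-u_j^*\|).$$

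Divide by $\varepsilon_j$ and pass to the limit. For the last claim, take $u_j=u$, vary $\mathbf g$ along a line, and use (13). ∎

**Apparent gradients.** Define

$$\mathcal L^*=\big\{(\mathbf h,u):\ \|\mathbf h\|\le\varrho_1,\ \ M(\mathbf g,u)^T(\mathbf h-\mathbf g)=0\ \text{ for some }(\mathbf g,u)\in\mathcal L\big\}.$$

These are the weak gradients $\mathbf h$ that some motion in $\mathcal L$ cannot distinguish from the true gradient. By (12), $F=0$ and $\mathbf v\ne0$ on $\mathcal L^*$. We assume no stability at these points.

Fix $\varrho\in(\varrho_1,\varrho_2)$. Given $(\mathbf h,u_0)\in\mathcal L^*$, put

$$H=\ker M(\mathbf h,u_0)^T,\qquad \mathcal B=\{\mathbf g\in\mathbf h+H:\|\mathbf g\|\le\varrho\},\qquad S=\{\mathbf g\in\mathbf h+H:\|\mathbf g\|=\varrho\}.$$

By (9), $\dim H\ge n-N\ge\max(N,2)$. So $\mathcal B$ is a ball in $\mathbf h+H$ with connected boundary $S$, and $\mathbf h$ lies in its interior.

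**Lemma 4.5.** *The set $\mathcal L^*$ is compact and nonempty. For every $(\mathbf h,u_0)\in\mathcal L^*$, we have $S\times\{u_0\}\subset\mathcal L$.*

*Proof.* The set $\mathcal L^*$ is a projection of a compact set. The projection of $\mathcal L$ to $\mathcal G$ is closed, and it is open by Lemma 4.4(i). It is therefore all of $\mathcal G$. Any point of $\mathcal L$ with $\|\mathbf g\|=\varrho_1$ belongs to $\mathcal L^*$.

Since $\dim H\ge2$, the set $(\mathbf h+H)\cap\mathcal G$ is connected. By (12), $F(\mathbf g,u_0)=0$ throughout it. The subset on which $(\mathbf g,u_0)\in\mathcal L$ is nonempty and closed, and it is open by Lemma 4.4(i). It is therefore the whole set, which contains $S$. ∎

Fix $(\mathbf h,u_0)\in\mathcal L^*$. By (12), the maps $K$ and $D\mathsf M$ at $(\mathbf g,u_0)$ are the same for all $\mathbf g\in\mathcal B$. By Lemma 4.4(ii), the rank of $A_{\mathbf g}$ is constant on $S$. We call the point *regular* if this rank equals $\operatorname{rank}K$, and *singular* if it is smaller.

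The next lemma carries information from the sphere $S$, where stability is known, to its interior.

**Lemma 4.6.** *The matrix $A_{\mathbf h}$ has no positive eigenvalue. In the regular case, $\operatorname{im}A_{\mathbf h}=\operatorname{im}K$.*

*Proof.* For $s>0$, let $\mathcal V(s)=\ker(sU-K)$. For $\mathbf g\in\mathcal B$, the map $E_{\mathbf g}$ has a nonzero kernel on $\mathcal V(s)$ exactly when $s$ is an eigenvalue of $A_{\mathbf g}$.

For $\mathbf g\in S$, use the coordinates $(X,\beta)=(Ux,E_{\mathbf g}x)$. In them $\mathcal V(s)$ is the graph

$$X=(sI-A_{\mathbf g})^{-1}B_{\mathbf g}\,\beta,\qquad\beta\in\mathbb R^N .$$

So $\mathcal V(s)$ is a continuous family of $N$-dimensional spaces, and $E_{\mathbf g}:\mathcal V(s)\to\mathbb R^N$ is bijective for every $\mathbf g\in S$.

In the regular case $\operatorname{im}B_{\mathbf g}\subset\operatorname{im}A_{\mathbf g}$, so these graphs converge as $s\downarrow0$ by Lemma 4.4(ii). The limit is a space $\mathcal V(0)\subset\ker K$, on which $E_{\mathbf g}$ is again bijective for every $\mathbf g\in S$. Let $J=[0,\infty)$ in the regular case and $J=(0,\infty)$ in the singular case.

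We claim that $E_{\mathbf g}$ is bijective on $\mathcal V(s)$ for all $(s,\mathbf g)\in J\times\mathcal B$. The set of failures is closed in $J\times\mathcal B$. Its values of $s$ are bounded above, because $A_{\mathbf g}$ is bounded on $\mathcal B$. If it is nonempty, choose a failure $(s_*,\mathbf g_*)$ with the largest $s_*$. Then $\mathbf g_*\notin S$.

Take a nonzero $x\in\mathcal V(s_*)$ with $E_{\mathbf g_*}x=0$. Define $T_x:H\to\mathbb R^N$ by $T_x\mathbf b=(D\mathsf M\,x)^T\mathbf b$, so that

$$E_{\mathbf g_*+\mathbf b}\,x=E_{\mathbf g_*}x-T_x\mathbf b .$$

If $T_x\mathbf b=0$ for some $\mathbf b\ne0$, then $E_{\mathbf g}x=0$ along the whole line $\mathbf g_*+\mathbb R\mathbf b$. That line meets $S$, which is impossible. So $T_x$ is injective, and since $\dim H\ge N$, it is bijective.

For $s>s_*$ choose $x(s)\in\mathcal V(s)$ with $x(s)\to x$ as $s\downarrow s_*$. Then

$$\mathbf b(s)=T_{x(s)}^{-1}E_{\mathbf g_*}x(s)\to0 .$$

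For $s$ slightly larger than $s_*$, the pair $(s,\mathbf g_*+\mathbf b(s))$ is a failure in $J\times\mathcal B$. This contradicts maximality and proves the claim.

Taking $\mathbf g=\mathbf h$ and $s>0$ gives the first assertion. In the regular case, the claim at $s=0$ shows that $E_{\mathbf h}$ maps $\ker K$ onto $\mathbb R^N$. Hence $\ker K+\ker E_{\mathbf h}$ is the whole space, and $\operatorname{im}K=K(\ker E_{\mathbf h})=\operatorname{im}A_{\mathbf h}$. ∎

**Lemma 4.7.** *For every $\mathbf h'\in\mathbb R^n$ close to $\mathbf h$, there is $u'$ with $F(\mathbf h',u')=0$ and $\|u'-u_0\|\le C\|\mathbf h'-\mathbf h\|$.*

*Proof.* We first show that nearby values of $F$ are almost contained in $\operatorname{im}A_{\mathbf h}$. Let $(\mathbf h_j,u_j)\to(\mathbf h,u_0)$, and suppose that

$$\varepsilon_j=\|F(\mathbf h_j,u_j)\|>0,\qquad F(\mathbf h_j,u_j)/\varepsilon_j\to r .$$

We claim that $r\in\operatorname{im}A_{\mathbf h}$. We pass to subsequences as needed.

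Choose $\mathbf b_j$ orthogonal to the columns of $M(\mathbf h_j,u_j)$ such that $\mathbf g_j=\mathbf h_j+\mathbf b_j$ has norm $\varrho$. Then $\mathbf g_j\to\mathbf g\in S$, and $F(\mathbf g_j,u_j)=F(\mathbf h_j,u_j)$ by (12).

*The regular case.* Lemmas 4.4(iii) and 4.6 give $r\in\operatorname{im}A_{\mathbf g}\subset\operatorname{im}K=\operatorname{im}A_{\mathbf h}$.

*The singular case.* Consider the points of $\mathcal L$ near $S\times\{u_0\}$. At these points $\operatorname{rank}A<\operatorname{rank}K$, because the first rank is locally constant and the second is lower semicontinuous. If $M$ had rank $N$ at such a point, Lemma 4.4(iii) and (13) would give $\operatorname{im}A=\operatorname{im}K$. So $\operatorname{rank}M\le N-1$ there.

By Lemma 4.4(i), there are points $(\mathbf g_j,u_j^*)\in\mathcal L$ with $\|u_j-u_j^*\|\le C\varepsilon_j$. By (12), the matrices $M_j^*=M(\mathbf g_j,u_j^*)$ therefore satisfy

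$$\operatorname{rank}M_j^*\le N-1,\qquad \|M_j^*-M(\mathbf h_j,u_j)\|\le C\varepsilon_j. \tag{15}$$

Fix $s>0$ and let $X=(sI-A_{\mathbf h})^{-1}r$, which exists by Lemma 4.6. The columns of $M_j^*$ and of $M(\mathbf h_j,u_j+\varepsilon_jX)$ together span at most $2N-1<n$ dimensions. Choose $\mathbf b_j'$ orthogonal to all of them such that $\mathbf g_j'=\mathbf h_j+\mathbf b_j'$ has norm $\varrho$. Then $\mathbf g_j'\to\mathbf g'\in S$, and (12) gives

$$F(\mathbf g_j',u_j+\varepsilon_jX)=F(\mathbf h_j,u_j+\varepsilon_jX). \tag{16}$$

By (15), $\|M(\mathbf h_j,u_j)^T\mathbf b_j'\|\le C\varepsilon_j$. Then (11) gives $\|F(\mathbf g_j',u_j)\|\le C\varepsilon_j$, with $C$ independent of $s$. So $F(\mathbf g_j',u_j)/\varepsilon_j\to r'$ with $\|r'\|\le C$, and $r'\in\operatorname{im}A_{\mathbf g'}$ by Lemma 4.4(iii).

Dividing (16) by $\varepsilon_j$ and passing to the limit yields

$$r'+A_{\mathbf g'}X=r+A_{\mathbf h}X=sX .$$

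Thus $X=(sI-A_{\mathbf g'})^{-1}r'$. By Lemma 4.4(ii) and compactness of $S$, $\|X\|$ is bounded independently of $s$. The distance from $r$ to $\operatorname{im}A_{\mathbf h}$ is at most $\|r+A_{\mathbf h}X\|=s\|X\|$. Letting $s\downarrow0$ proves the claim.

*Construction of $u'$.* By the claim, the distance from $F$ to $\operatorname{im}A_{\mathbf h}$ is at most $\|F\|/4$ on some neighborhood of $(\mathbf h,u_0)$. So there is a constant $C_0$ such that, at each point $(\mathbf h',u)$ of this neighborhood, some $X$ satisfies

$$\|X\|\le C_0\|F\|,\qquad \|F+A_{\mathbf h}X\|\le\|F\|/4 .$$

Shrink the neighborhood to a ball on which $\|D_uF-A_{\mathbf h}\|\le1/(4C_0)$. A step from $u$ to $u+X$ within this ball then at least halves $\|F\|$.

Start from $u_0$, where $\|F(\mathbf h',u_0)\|\le C\|\mathbf h'-\mathbf h\|$. The steps have total length at most $2C_0\|F(\mathbf h',u_0)\|$. For $\mathbf h'$ close to $\mathbf h$, they stay in the ball and converge to the required $u'$. ∎

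We can now prove the main result.

**Theorem 4.8.** *Let $n\ge3$ and $0<\varrho_1<\varrho_2$. A controller of the form (1) that tracks steadily with $N$ agents exists if and only if*

$$N\ge\lfloor n/2\rfloor+1 .$$

*Proof.* Sufficiency is Theorem 4.3(a). Any additional agents can be placed at the center and their readings ignored.

For necessity, assume (9). By Lemma 4.5 we may choose $(\mathbf h,u_0)\in\mathcal L^*$ with $\|\mathbf h\|$ minimal.

Suppose that $\mathbf h\ne0$. Apply Lemma 4.7 to $\mathbf h'=(1-\varepsilon)\mathbf h$ to obtain $u'$. Choose $\mathbf b$ orthogonal to the columns of $M(\mathbf h',u')$ with $\|\mathbf h'+\mathbf b\|=\varrho$. By (12), $(\mathbf h'+\mathbf b,u')$ is a zero of $F$. As $\varepsilon\downarrow0$, it approaches $S\times\{u_0\}\subset\mathcal L$, so for small $\varepsilon$ it lies in $\mathcal L$ by Lemma 4.4(i). Then $(\mathbf h',u')\in\mathcal L^*$, which contradicts minimality.

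Hence $\mathbf h=0$. Let $\mathbf v_0\ne0$ be the velocity at $(0,u_0)$. Apply Lemma 4.7 to $\mathbf h'=\varepsilon\mathbf v_0$, and let $\mathbf v'$ be the velocity at $(\mathbf h',u')$. The first component of $F(\mathbf h',u')=0$ says that $\mathbf v_0\cdot\mathbf v'=0$. But $\mathbf v'\to\mathbf v_0$ as $\varepsilon\downarrow0$, so $\mathbf v_0=0$. This is a contradiction. ∎

The proof of necessity never uses the condition $e=0$ on $\mathcal L$. Tolerating a bounded steady offset from the desired level therefore saves no agent.

## V. Examples

We illustrate the results with three cases that can be worked out exactly.

**Two agents in space.** For $n=3$, the relative position of the agents determines $\mathbf q_1$ and $\sigma$. The only further state is the angle of $(\mathbf n_1,\boldsymbol\tau)$ about the baseline.

Consider the steady motion in which $\mathbf q_1$ and $\boldsymbol\tau$ both lie in the level plane. Both agents read $z_d$ at all times. The readings reveal neither the size of the gradient nor which side of the plane has the higher values. Nevertheless, for either sign of the gradient, the linearized error dynamics have the Hurwitz polynomial

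$$s^3+s^2+2\|\mathbf g\|^2s+\|\mathbf g\|^2$$

in scaled units. More generally, for every $n\ge3$, (12) shows that a steady motion of our law leaves at least $\lceil n/2\rceil-1$ components of the gradient undetermined.

**Two agents in the plane.** For $n=2$, the relative position determines the whole controller state once a handedness is fixed. The law is then memoryless and uses the same information as the law in [1]. The center moves perpendicular to the baseline. At the nominal separation, the pair turns at a rate proportional to $(y_c-z_d)(y_1-y_2)$. The sign of this same product drives the motion along the baseline in [1].

**Why the lower bound needs $n\ge3$.** In the plane, one agent with an internal frame $(\mathbf n,\boldsymbol\tau)$ can use

$$\mathbf v=\boldsymbol\tau-e\,\mathbf n,\qquad \dot{\boldsymbol\tau}=-e\,\mathbf n,\qquad \dot{\mathbf n}=e\,\boldsymbol\tau .$$

At $e=0$ and $\mathbf n=\mathbf g/\|\mathbf g\|$, the characteristic polynomial is $s^2+\|\mathbf g\|s+\|\mathbf g\|$, so this controller tracks steadily. The unsensed space $H$ is a line here. The gradient cannot be reversed within it without passing through zero, so the connectedness argument of Lemma 4.5 fails.

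## VI. Conclusion

For $C^1$, time-invariant, finite-dimensional controllers, steady tracking of a level set in $n\ge3$ dimensions takes exactly $\lfloor n/2\rfloor+1$ agents. The control law reaches this number by letting each baseline serve two directions, one through its reading and one through its rotation. With fewer agents, the gradient can be moved entirely into directions that the formation does not sense.

Two questions remain open. One is the corresponding number for the intersection of level sets of several fields. The other is the number needed when the agents have no state other than their relative positions.
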